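\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\half}{\tfrac12}

\title{One Local Maximizer per Maximal $s$-Plex:\\ Coupled Regularization and a Standard Quadratic Formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bellesso, Bomze and Rinaldi regularized the cubic formulation of the maximum $s$-plex problem so that every local maximizer is supported on an $s$-plex. That $s$-plex need not be maximal, and it may support exponentially many local maximizers. We show that adding a function of the missing-edge variables alone cannot enforce maximality. We then give a coupled regularizer, of degree five for every $s$, under which the local maximizers on the same feasible set are in bijection with the maximal $s$-plexes, and every second-order stationary point is a strict local maximizer. Finally, for a graph on $n$ vertices, we obtain the same bijection from an explicit quadratic form on a single simplex with $5n+1$ coordinates. The degree of this formulation is optimal, and its dimension is optimal up to a constant factor.
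\end{abstract}

\section{Introduction}
Motzkin and Straus \cite{MS} expressed the clique number of a graph through the maximum of a quadratic form on the standard simplex. After the regularization of Bomze \cite{B97}, generalized by Hungerford and Rinaldi \cite{HR}, their program gives more than a value. Its local maximizers correspond bijectively to the maximal cliques, and its global maximizers to the maximum cliques.

One would like the same statement for the clique relaxations used in network analysis. Among the oldest is the $s$-plex of Seidman and Foster \cite{SF}, a vertex set in which each member misses at most $s-1$ of the others. Stozhkov, Buchanan, Butenko and Boginski \cite{SBBB} obtained the largest size of an $s$-plex from a cubic program with vertex variables $x$ and missing-edge variables $y$. Bellesso, Bomze and Rinaldi \cite{BBR}, following related work on defective cliques \cite{BRZ}, added a regularizer $\Phi(x)+\Psi(y)$ and characterized the local maximizers. These are the pairs in which $y$ is binary and $x$ is uniform on a maximal clique of the graph \emph{augmented by the edges that $y$ selects}.

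Such a clique is an $s$-plex, but often not a maximal one. For instance, every maximal clique of the original graph gives a strict local maximizer with $y=0$, however large $s$ is. The difficulty is that a new vertex cannot enter the support until its missing edges are selected, while nothing rewards selecting them until it has entered.

The closest result we know that does capture maximality is the hypergraph theorem of Rota Bul\`o and Pelillo \cite{RP}. It matches the maximal cliques of a $k$-uniform hypergraph with the local minimizers of a form of degree $k$ on the simplex. A set is an $s$-plex exactly when all its $(s+1)$-subsets are, so that theorem applies here, with degree $s+1$. Degree two can be reached by writing the problem as a binary quadratic program with slack variables \cite{QUBO} and transferring it to the simplex by the compiler of Miri, Emami and Wang \cite{MEW}. On that route, however, every binary assignment becomes a strict local optimum \cite[Corollary~5.8]{MEW}. To our knowledge, no earlier formulation combines a degree independent of $s$ with a bijection between local optima and maximal $s$-plexes.

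Our contributions are the following.
\begin{itemize}
\item We prove that no continuous term $\Psi(y)$, even one tailored to the graph, can enforce maximality in the framework of \cite{BBR} (Proposition~\ref{prop:nogo}).
\item We keep the feasible set, the cubic function and every vertex regularizer of \cite{BBR}, and replace only $\Psi(y)$ by a coupled term. The local maximizers are then in bijection with the \emph{maximal} $s$-plexes, and they are the only second-order stationary points (Theorem~\ref{thm:main}). This strengthens the conclusion of \cite[Theorem~3.5]{BBR}. The coupled term can be a polynomial of degree five (Proposition~\ref{prop:poly}).
\item We construct a standard quadratic program in $5n+1$ variables whose local (global) maximizers are in bijection with the maximal (maximum) $s$-plexes (Theorem~\ref{thm:stqp}). The formulations of \cite{SBBB,BBR} are at least cubic and have $\Theta(n^2)$ variables on sparse graphs. The degree and the order of the dimension cannot be reduced (Proposition~\ref{prop:opt}).
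\end{itemize}
Both constructions admit outside vertices on trial. A small second-order reward lets a trial begin, and a competition term allows only one trial at a time. A trial then either ends with the vertex joining the $s$-plex or cannot begin at all.

Section~\ref{sec:prelim} fixes notation and proves the negative result. Section~\ref{sec:general} treats a general class of coupled regularizers, and Section~\ref{sec:poly} exhibits a polynomial in this class. Section~\ref{sec:stqp} gives the quadratic formulation, and Section~\ref{sec:concl} discusses limitations.

\section{Notation and preliminaries}\label{sec:prelim}
Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$. We assume $2\le s\le n$, since $s=1$ is the clique case and $s>n$ gives the same $s$-plexes as $s=n$. Write $\bar E$ for the set of missing edges, $\bar E(C)$ for those inside $C\subseteq V$, and $\bar N(v)=\{u: uv\in\bar E\}$. Put $d_C(v)=|C\cap\bar N(v)|$. Thus $C$ is an $s$-plex if $d_C(u)\le s-1$ for all $u\in C$. We call $u\in C$ \emph{saturated} if $d_C(u)=s-1$. For an $s$-plex $C$ and $v\notin C$,
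\begin{equation}\label{eq:add}
C\cup\{v\}\text{ is an $s$-plex}\iff d_C(v)\le s-1\text{ and no }u\in C\cap\bar N(v)\text{ is saturated.}
\end{equation}
Subsets of $s$-plexes are $s$-plexes, so $C$ is maximal if and only if no single vertex can be added.

We denote by $e$ the all-ones vector, by $e_i$ the unit vectors, and by $\Delta_n=\{x\ge0:e^\top x=1\}$ the standard simplex in $\R^n$. For $C\ne\emptyset$, let $\Delta(C)$ be the face of vectors supported in $C$ and let $x(C)$ be its barycenter. Let $y(C)\in\{0,1\}^{\bar E}$ be the indicator of $\bar E(C)$. Set
\[
t_v(y)=\sum_{u\in\bar N(v)}y_{uv},\qquad P'_s(G)=\{y\in[0,1]^{\bar E}: t_v(y)\le s-1\ \ \forall v\},\qquad \Omega=\Delta_n\times P'_s(G).
\]
We need one classical property of fractional $b$-matching polytopes.

\begin{lemma}[{see \cite[Lemma~2.4]{BBR}}]\label{lem:half}
All coordinates of a vertex of $P'_s(G)$ lie in $\{0,\half,1\}$.
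\end{lemma}

Let $W(y)$ be the symmetric matrix with entries $1-y_{ij}$ for $ij\in\bar E$ and zero elsewhere, and let $r_v(x,y)=(W(y)x)_v$. On $\Omega$ we have $r_v\ge0$, and the cubic function of \cite{SBBB} is
\[
f_G(x,y)=2\sum_{ij\in E}x_ix_j+2\sum_{ij\in\bar E}y_{ij}x_ix_j=1-\|x\|_2^2-x^\top W(y)x .
\]
Throughout, $\Phi$ is a $C^2$ function near $\Delta_n$ such that, on $\Delta_n$,
\begin{enumerate}[label=(C\arabic*)]
\item $\nabla^2\Phi\succeq0$;
\item $\nabla^2\Phi\prec2\I$;
\item $\Phi$ is invariant under permutations of the coordinates.
\end{enumerate}
These are the conditions of \cite{BBR}, which go back to \cite{HR}, except that (C1) is not required to be strict. In particular, $\Phi=0$ is allowed. Put $\varphi(x)=\|x\|_2^2-\Phi(x)$ and fix $\sigma\in(0,2]$ with $\sigma\I\preceq\nabla^2\varphi\preceq2\I$ on $\Delta_n$. The next lemma is a quantitative form of the symmetry argument in \cite{HR}.

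\begin{lemma}\label{lem:sym}
If $a\I\preceq\nabla^2\varphi\preceq b\I$ on $\Delta_n$, $x\in\Delta_n$ and $x_i\ge x_j$, then
\[
a(x_i-x_j)\le\partial_i\varphi(x)-\partial_j\varphi(x)\le b(x_i-x_j).
\]
Moreover, $x(C)$ is the unique minimizer of $\varphi$ on $\Delta(C)$, and $\varphi(x(C))$ is a strictly decreasing function of $|C|$ alone.
\end{lemma}
\begin{proof}
Let $\tilde x$ be obtained by averaging the coordinates $i$ and $j$ of $x$. The function $t\mapsto\varphi(\tilde x+t(e_i-e_j))$ is even and has second derivative in $[2a,2b]$. Evaluating its derivative at $t=(x_i-x_j)/2$ gives the inequalities. The minimizer on $\Delta(C)$ is unique by strict convexity, so it is $x(C)$ by symmetry. Comparing nested faces gives the last claim.
\end{proof}

The result that we improve reads as follows.

\begin{theorem}[{\cite[Theorem~3.5]{BBR}}]\label{thm:BBR}
Suppose $\nabla^2\Phi\succ0$. Let $\psi\in C^2$ satisfy $\psi(0)=\psi(1)=0$, $\psi'(\half)<-\half$ and $\psi''>0$ on $[0,1]$. The local maximizers of $f_G+\Phi+\sum_{ij\in\bar E}\psi(y_{ij})$ on $\Omega$ are all strict. They are the points $(x(C),y)\in\Omega$ with $y$ binary and $C$ a maximal clique of $(V,E\cup\supp y)$.
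\end{theorem}

As an example, take $E=\emptyset$ and $s=2$. The maximal $2$-plexes are the $\binom n2$ pairs. Theorem~\ref{thm:BBR} gives a local maximizer on a pair for every matching that contains it, and one on a single vertex for every matching that avoids it. No other choice of the missing-edge term removes the non-maximal supports in general.

\begin{proposition}\label{prop:nogo}
For all $s\ge2$ and $\alpha\in(0,2)$ there is a graph $G$ with the following property. If $\nabla^2\Phi\succeq\alpha\I$ on $\Delta_n$ and $\Psi:P'_s(G)\to\R$ is continuous, then $f_G(x,y)+\Phi(x)+\Psi(y)$ has a local maximizer on $\Omega$ whose $x$-support is a non-maximal $s$-plex.
\end{proposition}
\begin{proof}
Take $\ell>2(s-1)/\alpha$ disjoint cliques $C_1,\dots,C_\ell$ of size $s$ with no edges between them. Pick $u_l\in C_l$, and add a vertex $w$ adjacent to all vertices except $u_1,\dots,u_\ell$. Let $y^\circ$ maximize $\Psi$. Since $t_w(y^\circ)\le s-1$, some $l$ has $y^\circ_{wu_l}<\alpha/2$. Put $C=C_l$ and $u=u_l$. As $C\cup\{w\}$ is an $s$-plex, $C$ is not maximal.

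At $(x(C),y^\circ)$ we have $r_u=0$ and $r_w>(1-\alpha/2)/s$. Every other $v\notin C$ has $s$ non-neighbors in $C$, so $r_v\ge1/s$. By Lemma~\ref{lem:sym}, the derivative of the objective along $e_v-e_u$ is at most $(2-\alpha)/s-2r_v<0$ for every $v\notin C$. These derivatives stay negative nearby. Hence, for $(x,y)$ close to $(x(C),y^\circ)$, moving all the mass outside $C$ to $u$ does not lower the objective. The resulting point $(x',y)$ has value $1-\varphi(x')+\Psi(y)\le1-\varphi(x(C))+\Psi(y^\circ)$, and the right side is the value at $(x(C),y^\circ)$.
\end{proof}

\section{General coupled formulation}\label{sec:general}
Proposition~\ref{prop:nogo} leads us to regularizers that depend on both blocks. We prescribe their behavior at the barycenters $x(C)$. Let $C$ be a nonempty $s$-plex and let $\xi\in\R^{\bar E}$ vanish on $\bar E(C)$. For $v\notin C$ write
\[
\tau_v=\sum_{u\in C\cap\bar N(v)}\xi_{uv},\qquad \nu_v=\sum_{u\in C\cap\bar N(v)}\xi_{uv}^2,\qquad t_v=t_v(\xi),
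\]
and define the quadratic form
\begin{equation}\label{eq:Q}
Q_C(\xi)=\sum_{v\notin C}\Big[(s-\half)\nu_v-(s+\half)\big(d_C(v)\nu_v-\tau_v^2\big)-t_v^2\Big]-2s\sum_{\substack{v,v'\notin C\\ v\ne v'}}t_vt_{v'},
\end{equation}
where the last sum is over ordered pairs. The bracket can be positive only when $d_C(v)\le s-1$ and all missing edges from $v$ to $C$ are raised together. The last sum makes different outside vertices compete.

Let $R$ be a $C^2$ function on $\R^n\times\R^{\bar E}$. We write $DR(z)[d]$ and $D^2R(z)[d,d']$ for its directional derivatives. A direction in one block is understood to be zero in the other. We require:
\begin{enumerate}[label=(K\arabic*)]
\item $R(x(C),y(C)+\xi)=Q_C(\xi)/|C|^2$ for all $C$ and $\xi$ as above;
\item $DR(x(C),y(C))[e_i-e_j]=0$ for every nonempty $s$-plex $C$ and all $i,j\in C$;
\item $L\ge5$ is a constant with $|DR(z)[d]|\le L\|d\|_\infty$ and $|D^2R(z)[d,d']|\le L\|d\|_\infty\|d'\|_\infty$ for all $z\in\Omega$ and all $d,d'$.
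\end{enumerate}
Fix $0<\varepsilon\le\sigma^2/(8n^2L^2)$ and consider
\begin{equation}\label{eq:P}
\max_{(x,y)\in\Omega}\ h(x,y):=f_G(x,y)+\Phi(x)+\Psi(x,y),\qquad \Psi(x,y)=\varepsilon R(x,y)-(3s-1)\,x^\top W(y)x .
\end{equation}
A point $z\in\Omega$ is \emph{second-order stationary} if every feasible direction $d$ at $z$ satisfies $Dh(z)[d]\le0$, and also $D^2h(z)[d,d]\le0$ whenever $Dh(z)[d]=0$. Every local maximizer has this property. Conversely, if the last inequality is strict for all such $d\ne0$, then $z$ is a strict local maximizer. This is the standard sufficient condition on a polytope; see \cite[(3.4)--(3.5)]{BBR}.

\begin{theorem}\label{thm:main}
For $z=(x,y)\in\Omega$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $z$ is a local maximizer of \eqref{eq:P};
\item $z$ is a strict local maximizer of \eqref{eq:P};
\item $z$ is second-order stationary;
\item $z=(x(C),y(C))$ for a maximal $s$-plex $C$ of $G$.
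\end{enumerate}
At such a point, $h(z)=1-1/|C|+\Phi(x(C))$.
\end{theorem}

\begin{proof}
Put $\lambda=\varepsilon L$. The choice of $\varepsilon$ gives
\begin{equation}\label{eq:lam}
\lambda\le\frac{\sigma^2}{40n^2}\le\frac1{10n^2},\qquad \lambda\le\frac{\sigma}{4n^2L}.
\end{equation}
On $\Omega$ we have $h=1-\varphi(x)-3s\,x^\top W(y)x+\varepsilon R$, which together with (K1) gives the stated value. For $a=e_v-e_u$ with $u\ne v$, and for $ij\in\bar E$,
\begin{align}
Dh[a]&=\partial_u\varphi-\partial_v\varphi-6s(r_v-r_u)+\varepsilon DR[a],\label{eq:dx}\\
D^2h[a,a]&\ge12s\,W(y)_{uv}-5,\label{eq:dxx}\\
\partial h/\partial y_{ij}&=6s\,x_ix_j+\varepsilon\,\partial R/\partial y_{ij}.\label{eq:dy}
\end{align}
The implications (ii)$\Rightarrow$(i)$\Rightarrow$(iii) are immediate.

\medskip\noindent\fbox{(iii)$\Rightarrow$(iv)} Let $C=\supp x$ and $k=|C|$. Let $x_u\ge1/n$ be a largest coordinate of $x$, and let $\mathcal F$ be the minimal face of $P'_s(G)$ containing $y$. Directions parallel to $\Delta(C)\times\mathcal F$ are feasible with both signs. On this subspace, therefore, $Dh(z)$ vanishes and $D^2h(z)$ is negative semidefinite.

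\smallskip\emph{Step 1: $C$ is an $s$-plex.} By \eqref{eq:dxx},
\begin{equation}\label{eq:near}
1-y_{ij}<\frac1{2s}\qquad\text{for all }ij\in\bar E(C).
\end{equation}
A vertex $i\in C$ with $d_C(i)\ge s$ would have $t_i(y)>s-\half$, which is infeasible.

\smallskip\emph{Step 2: $x_v\ge1/(2n)$ for all $v\in C$.} Let $v\in C\setminus\{u\}$. By Step~1 and \eqref{eq:near}, the affine function $\sum_{j\in C\cap\bar N(v)}(1-y_{vj})$ is less than $\half$ at $y$. It is therefore less than $\half$ at some vertex $y'$ of $\mathcal F$. By Lemma~\ref{lem:half} it vanishes at $y'$, so $r_v(x,y')=0$.

Take $a=e_v-e_u$ and $b=y'-y$. Using $r_u(x,y')\ge0$, then $Dh[a]=0$ and Lemma~\ref{lem:sym}, we obtain
\[
D^2h[a,b]\ge6s\big(r_v(z)-r_u(z)\big)-\lambda\ge\sigma(x_u-x_v)-2\lambda .
\]
We also have $D^2h[a,a]\ge-5$ and $D^2h[b,b]\ge-\lambda$. Negative semidefiniteness gives $D^2h[a,b]\le\sqrt{5\lambda}$. By \eqref{eq:lam},
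\[
\sigma(x_u-x_v)\le2\lambda+\sqrt{5\lambda}\le3\sqrt\lambda\le\frac\sigma{2n},
\]
which proves the claim.

\smallskip\emph{Step 3: $y=1$ on $\bar E(C)$.} Suppose $y_{ij}<1$ for some $ij\in\bar E(C)$. By Step~1, the edges of $\bar E(C)$ contribute less than $s-1$ to $t_i(y)$. So if the constraint at $i$ is tight, some missing edge from $i$ to $V\setminus C$ has positive value. The same holds for $j$. Raise $y_{ij}$ at unit rate, and lower one such edge at unit rate at each tight endpoint. This direction is feasible and has sup-norm $1$. By \eqref{eq:dy} and Step~2, the derivative of $h$ along it is at least $6s/(4n^2)-\lambda>0$, a contradiction.

\smallskip\emph{Step 4: $x$ is close to $x(C)$.} Now $r_i(z)=0$ for $i\in C$, and $\xi:=y-y(C)\ge0$ vanishes on $\bar E(C)$. Let $\theta=\|\xi\|_\infty$ and $\rho=\|x-x(C)\|_\infty$, and let $x_j$ be a smallest positive coordinate of $x$. Apply Lemma~\ref{lem:sym} and \eqref{eq:dx}, and then (K2) and (K3) along the segment from $(x(C),y(C))$ to $z$. This gives
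\[
\sigma\rho\le\sigma(x_u-x_j)\le\varepsilon DR(z)[e_u-e_j]\le\lambda\max\{\rho,\theta\}.
\]
Since $\lambda<\sigma$, it follows that
\begin{equation}\label{eq:rho}
\rho\le\lambda\theta/\sigma .
\end{equation}
We also record that
\begin{equation}\label{eq:enter}
r_v(z)>0\qquad\text{for all }v\notin C,
\end{equation}
because $r_v(z)=0$ would give $Dh[e_v-e_u]\ge\sigma/n-\lambda>0$.

\smallskip\emph{Step 5: $\xi=0$.} Suppose $\theta>0$. For $c\in\bar E\setminus\bar E(C)$ put $g_c=\half\,\partial Q_C(\xi)/\partial\xi_c$. By \eqref{eq:dy}, (K1), (K3), \eqref{eq:rho} and \eqref{eq:lam},
\[
\Big|\frac{k^2}{2\varepsilon}\frac{\partial h}{\partial y_c}(z)-g_c\Big|\le\frac{n^2L\rho}2\le\frac\theta4 .
\]
A positive coordinate of $y$ can always be lowered. Stationarity therefore yields
\begin{equation}\label{eq:g}
g_c\ge-\theta/4\ \text{ if }\xi_c>0,\qquad g_c\le\theta/4\ \text{ if raising $y_c$ alone is feasible.}
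\end{equation}
Let $t_v=t_v(\xi)$ and $T=\sum_{v\notin C}t_v\ge\theta$. If both ends of $c$ lie outside $C$, then \eqref{eq:Q} gives $g_c\le-2T$, so $\xi_c=0$. Consequently $\tau_v=t_v$ for all $v\notin C$, and for a missing edge $c$ from $v\notin C$ to $C$,
\begin{equation}\label{eq:gc}
g_c=(s-\half)(\xi_c+t_v)-(s+\half)d_C(v)\,\xi_c-2s(T-t_v).
\end{equation}
Choose $c$ with $\xi_c=\theta$. Let $v$ be its end outside $C$, let $d=d_C(v)\ge1$, and call the $d$ missing edges from $v$ to $C$ the \emph{star}. From $t_v\le d\theta$ we get
\[
-\theta/4\le g_c\le(s-\half-d)\theta-2s(T-t_v).
\]
Hence $d\le s-1$ and $T-t_v\le\theta/2$. If $c'$ joins another vertex $v'\notin C$ to $C$, then \eqref{eq:gc} gives
\[
g_{c'}\le(s-\half)t_{v'}-2s\,t_v\le s\theta/2-2s\theta<-\theta/4 .
\]
Thus $\xi$ is supported on the star, and $T=t_v$.

If $\xi$ vanished on an edge of the star, then $t_v\le(d-1)\theta$ and $g_c\le-d\theta$, contrary to \eqref{eq:g}. So $\xi$ is positive on the whole star. By Step~3 and feasibility, no vertex of $C\cap\bar N(v)$ is saturated. By \eqref{eq:add}, $C\cup\{v\}$ is an $s$-plex, and $y\le y(C\cup\{v\})\in P'_s(G)$.

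Let $c'$ be an edge of the star with the smallest value $\theta'$. Then $t_v\ge\theta+(d-1)\theta'$, so
\[
g_{c'}\ge(s-\half)\theta-d\theta'\ge\theta/2 .
\]
By \eqref{eq:g}, $y_{c'}$ cannot be raised, which means $\theta'=1$. But then $r_v(z)=0$, contradicting \eqref{eq:enter}. Hence $\theta=0$, and \eqref{eq:rho} gives $z=(x(C),y(C))$.

\smallskip\emph{Step 6: $C$ is maximal.} Suppose $C\cup\{v\}$ is an $s$-plex with $v\notin C$. By \eqref{eq:enter}, $d=d_C(v)$ satisfies $1\le d\le s-1$. The direction $b=y(C\cup\{v\})-y(C)$ is feasible, and (K1) gives
\[
h(x,y+tb)-h(x,y)=\varepsilon t^2Q_C(b)/k^2=\varepsilon t^2\,d(s-\half-d)/k^2 .
\]
The first derivative at $t=0$ is zero and the second is positive, contradicting (iii).

\medskip\noindent\fbox{(iv)$\Rightarrow$(ii)} Let $k=|C|$ and $u\in C$. For $v\in C$ we have $Dh[e_v-e_u]=0$ by \eqref{eq:dx}, Lemma~\ref{lem:sym} and (K2). For $v\notin C$, maximality gives $d_C(v)\ge1$, so $Dh[e_v-e_u]\le(2-6s)/k+\lambda<0$. By \eqref{eq:dy} and (K1), $\partial h/\partial y_c$ is positive for $c\in\bar E(C)$ and zero for all other $c$.

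Thus $Dh[(a,b)]\le0$ for every feasible direction $(a,b)$. If equality holds, then $\supp a\subseteq C$ and $b$ vanishes on $\bar E(C)$. Feasibility then forces $b\ge0$, with $b_c=0$ whenever $c$ meets a saturated vertex. Fix such a direction.

For $\xi=b$ we have $t_v^2\ge\tau_v^2+(t_v-\tau_v)^2$. The bracket in \eqref{eq:Q} is therefore at most
\[
(s-\half)(\nu_v+\tau_v^2)-(s+\half)d_C(v)\nu_v-(t_v-\tau_v)^2 .
\]
By maximality and \eqref{eq:add}, either $d_C(v)\ge s$ or $v$ has a saturated non-neighbor in $C$. Cauchy--Schwarz gives $\tau_v^2\le d_C(v)\nu_v$ in the first case and $\tau_v^2\le(d_C(v)-1)\nu_v$ in the second. In both cases the bracket is at most $-\nu_v/2-(t_v-\tau_v)^2$. Hence $Q_C(b)\le-\half\|b\|_\infty^2$.

The term $x^\top W(y)x$ vanishes identically along $(a,b)$. By (K1) and (K3),
\[
D^2h[(a,b),(a,b)]\le-(\sigma-\lambda)\|a\|_\infty^2+2\lambda\|a\|_\infty\|b\|_\infty-\frac\varepsilon{n^2}\|b\|_\infty^2 .
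\]
By \eqref{eq:lam}, $\lambda^2=\varepsilon L\lambda\le\varepsilon\sigma/(4n^2)<(\sigma-\lambda)\varepsilon/n^2$. The right side is therefore negative unless $(a,b)=0$, and $z$ is a strict local maximizer.
\end{proof}

\begin{corollary}
The global maximizers of \eqref{eq:P} are exactly the points $(x(C),y(C))$ with $C$ a maximum $s$-plex.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:sym}, the value $1-\varphi(x(C))$ in Theorem~\ref{thm:main} is a strictly increasing function of $|C|$.
\end{proof}

\section{A polynomial regularization function}\label{sec:poly}
Conditions (K1) and (K2) refer to all $s$-plexes, of which there may be exponentially many. A single polynomial satisfies them all. For $v,v'\in V$ let
\[
\kappa_{vv'}(x)=\sum_{w\in V}x_w(x_w-x_v)(x_w-x_{v'}),
\]
and define
\begin{equation}\label{eq:R}
\begin{split}
R(x,y)={}&(s-\half)\sum_{uv\in\bar E}(x_u-x_v)^2y_{uv}^2-(s+\half)\sum_{v\in V}\ \sum_{\{u,u'\}\subseteq\bar N(v)}x_ux_{u'}(y_{uv}-y_{u'v})^2\\
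&-\sum_{v\in V}\kappa_{vv}(x)\,t_v(y)^2-2s\sum_{v\ne v'}\kappa_{vv'}(x)\,t_v(y)t_{v'}(y).
\end{split}
\end{equation}
The last sum is again over ordered pairs.

\begin{proposition}\label{prop:poly}
The polynomial \eqref{eq:R} has degree at most five and satisfies (K1)--(K3) with $L=160sn^5$.
\end{proposition}
\begin{proof}
Let $k=|C|$, $x=x(C)$ and $y=y(C)+\xi$. The factor $(x_u-x_v)^2$ is $k^{-2}$ if exactly one of $u,v$ lies in $C$, and zero otherwise. So the first sum equals $k^{-2}\sum_{v\notin C}\nu_v$. In the second sum only pairs $u,u'\in C$ contribute. Their total is zero for $v\in C$ and $k^{-2}(d_C(v)\nu_v-\tau_v^2)$ for $v\notin C$. Finally, $\kappa_{vv'}(x(C))$ is $k^{-2}$ if $v,v'\notin C$ and zero otherwise, and $t_v(y)=t_v(\xi)$ for $v\notin C$. This proves (K1).

Next let $y=y(C)$ and $x\in\Delta(C)$. The second sum vanishes identically. Every nonzero term of the other sums contains two factors of the form $x_i-x_j$ with $i,j\in C$. Hence $R(x,y(C))=O(\|x-x(C)\|^2)$, which proves (K2).

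The absolute values of the coefficients of $R$ sum to at most $2sn^2+3sn^3+8sn^3(n-1)^2\le8sn^5$. On the unit cube, a monomial of degree at most five satisfies the two bounds of (K3) with constants $5$ and $20$. This proves (K3).
\end{proof}

For example, one may take $\Phi=0$ and $\varepsilon=1/(51200s^2n^{12})$. Then \eqref{eq:P} has the same optimal value as the cubic program of \cite{SBBB}, namely $1-1/|C|$ for a maximum $s$-plex $C$.

\section{A standard quadratic formulation}\label{sec:stqp}
We now give up the missing-edge variables and lower the degree to two. This section uses only \eqref{eq:add} from the earlier ones, and its other symbols are defined afresh.

Each vertex $i$ receives three nonnegative variables $x_i,p_i,q_i$, standing for \emph{selected}, \emph{on trial} and \emph{rejected}. There are also nonnegative auxiliary variables $f,g\in\R^n$ and $f_0\in\R$. Put
\[
z=x+p,\qquad a_v=\sum_{j\in\bar N(v)}z_j-(s-1),\qquad \eta=\frac1{2n},\quad M=8s,\quad K=40s,\quad\Lambda=2Ksn .
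\]
For $w=(x,p,q,f,g,f_0)\in\R_+^{5n+1}$ define
\begin{align*}
F_0(x,p,q)&=\Lambda\|z+q-e\|_2^2+2Mx^\top q+2e^\top(p+q)+\eta\big(2(e^\top p)^2-3\|p\|_2^2\big),\\
\mathcal E(w)&=F_0+K\sum_{v\in V}\big[(a_v+g_v)^2+f_v^2-2(a_v-z_v)f_v\big]+\big(f_0+e^\top f-n\,e^\top z-Ks\big)^2 .
\end{align*}
Write $\mathcal E(w)=w^\top Hw-2c^\top w+c_0$ with $H$ symmetric. Then $c_0=\Lambda n+Kn(s-1)^2+K^2s^2$, and all entries of $c$ are positive:
\begin{gather*}
c_{x_i}=Ksn+K(s-1)|\bar N(i)|,\qquad c_{p_i}=c_{x_i}-1,\qquad c_{q_i}=\Lambda-1,\\
c_{f_i}=K,\qquad c_{g_i}=K(s-1),\qquad c_{f_0}=Ks .
\end{gather*}
With $\vartheta=2-1/\Lambda$, set
\[
A_{G,s}=ee^\top-\vartheta\,\Diag(c)^{-1}H\Diag(c)^{-1},\qquad N_0=c_0/\vartheta-n .
\]
The entries of $A_{G,s}$ are rationals with $O(\log n)$ bits, and $N_0$ depends only on $n$ and $s$.

\begin{theorem}\label{thm:stqp}
Every local maximizer of
\begin{equation}\label{eq:stqp}
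\max\{\zeta^\top A_{G,s}\,\zeta:\ \zeta\in\Delta_{5n+1}\}
\end{equation}
is strict. The map $\zeta\mapsto C=\supp(\zeta_1,\dots,\zeta_n)$ is a bijection from the local maximizers onto the maximal $s$-plexes of $G$, and at a local maximizer
\[
\zeta^\top A_{G,s}\,\zeta=1-\frac1{N_0+|C|}.
\]
In particular, the global maximizers correspond bijectively to the maximum $s$-plexes.
\end{theorem}

The proof rests on the function left after the auxiliary variables are minimized out. With $t_+=\max\{t,0\}$, let
\[
\Pi(z)=\sum_{v\in V}\big[(a_v)_+^2-(a_v-z_v)_+^2\big],\qquad F=F_0+K\Pi .
\]
The function $F$ is $C^1$. For $z\ge0$, the summand of $v$ in $\Pi$ is nonnegative, and it vanishes if $z_v=0$ or $a_v\le0$.

\begin{lemma}\label{lem:F}
The local minimizers of $F$ on $\R_+^{3n}$ are exactly the points
\begin{equation}\label{eq:pt}
(x_i,p_i,q_i)=(1,0,0)\quad(i\in C),\qquad (x_i,p_i,q_i)=(0,0,1-1/\Lambda)\quad(i\notin C),
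\end{equation}
with $C$ a maximal $s$-plex. Each is strict and has value $\vartheta(n-|C|)$.
\end{lemma}
\begin{proof}
\fbox{Necessity} Let $(x,p,q)$ be a local minimizer and let $C=\supp x$. Put
\begin{gather*}
\mu_i=\Lambda(1-z_i-q_i),\qquad b_i=\eta(2e^\top p-3p_i)\ge-\eta p_i,\qquad m_i=\min\{(a_i)_+,z_i\},\\
\gamma_i=\frac K2\,\partial_i\Pi(z)=K(a_i-z_i)_++K\sum_{j\in\bar N(i)}m_j\ge0 .
\end{gather*}
The first-order conditions are
\begin{equation}\label{eq:kkt}
\mu_i\le Mq_i+\gamma_i,\qquad \mu_i\le1+b_i+\gamma_i,\qquad \mu_i\le1+Mx_i,
\end{equation}
with equality when $x_i>0$, $p_i>0$ and $q_i>0$, respectively.

\smallskip\emph{Step 1: bounds.} Suppose $\mu_i<0$. Then $x_i=q_i=0$, so $p_i>1$ and $\Lambda(1-p_i)=\mu_i\ge1-\eta p_i>1-p_i$, which is impossible. Hence $z+q\le e$. It follows that $b_i\le1$ and $\mu_i\le1+M\le K/4$ for all $i$.

Transferring mass between $x_i$ and $p_i$ leaves $z$ fixed. Along this line $F$ is a quadratic with leading coefficient $-\eta$, so $x_i$ and $p_i$ cannot both be positive. For $i\in C$ we thus have $z_i=x_i$ and $Mq_i+\gamma_i=\mu_i\le2+\gamma_i$. Therefore
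\begin{equation}\label{eq:C}
Mq_i\le2,\qquad\gamma_i\le K/4,\qquad 1-x_i=q_i+\frac{\mu_i}\Lambda\le\frac1{2s}\le\frac14\qquad(i\in C).
\end{equation}
If $i\in C$ and $q_i>0$, then $1+Mx_i=\mu_i\le2+\gamma_i$, which forces $\gamma_i>1$. So
\begin{equation}\label{eq:small}
i\in C,\ \gamma_i\le1\quad\Longrightarrow\quad q_i=0,\ \ 1-x_i=\gamma_i/\Lambda .
\end{equation}

\smallskip\emph{Step 2: at most one vertex is on trial.} If $p_v>0$, then $v\notin C$, and \eqref{eq:kkt} gives $b_v+\gamma_v\le0$. If $p$ had two positive coordinates, the smaller one would have $b_v\ge\eta p_v>0$. Hence $p$ has at most one positive coordinate. If it is $p_v$, then
\begin{equation}\label{eq:trial}
\gamma_v\le\eta p_v,\qquad\mu_v=1-\eta p_v+\gamma_v .
\end{equation}

\smallskip\emph{Step 3: $d_C(v)\le s-1$ whenever $z_v>0$.} Otherwise $a_v\ge\half$ by \eqref{eq:C}. For $i\in C\cap\bar N(v)$ we have $Km_v\le\gamma_i\le K/4$, so $z_v\le\frac14$. By \eqref{eq:C}, $v\notin C$, and hence $p_v>0$. But $\gamma_v\ge K(a_v-z_v)\ge K/4$, contradicting \eqref{eq:trial}. In particular, $C$ is an $s$-plex.

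\smallskip\emph{Step 4: $p=0$.} If $S=\supp z$ is an $s$-plex, then $a_i\le0$ on $S$ and all $m_j$ vanish. Thus
\begin{equation}\label{eq:zero}
\supp z\text{ is an $s$-plex}\quad\Longrightarrow\quad\gamma_i=0\ \text{ for all }i\in\supp z .
\end{equation}
Suppose $p_v>0$. If $C\cup\{v\}$ is an $s$-plex, then $\gamma_v=0$ and $0<\mu_v<1$ by \eqref{eq:trial}. The third condition in \eqref{eq:kkt} gives $q_v=0$, and the first then gives $\mu_v\le0$, a contradiction.

By Step~3 and \eqref{eq:add}, there is therefore a saturated $j\in C\cap\bar N(v)$. We have $z_l=0$ for $l\notin C\cup\{v\}$, and $a_l\le0$ for $l=v$ and for $l\in C\setminus\bar N(v)$. So $m_l=0$ unless $l\in C\cap\bar N(v)$, and
\[
K\sum_{l\in V}m_l=\gamma_v\le\eta p_v .
\]
For $i\in C$ this gives $m_i<z_i$. Hence $a_i<z_i$ and $\gamma_i\le\eta p_v$. By \eqref{eq:small}, $1-x_i\le\eta p_v/\Lambda\le p_v/(2s)$ for all $i\in C$. Since $j$ is saturated,
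\[
a_j\ge p_v-(s-1)\frac{p_v}{2s}\ge\frac{p_v}2 .
\]
Also $z_j\ge\frac34$, so $\gamma_v\ge Km_j\ge Kp_v/2$. This contradicts \eqref{eq:trial}.

\smallskip\emph{Step 5: the point is \eqref{eq:pt}, and $C$ is maximal.} By \eqref{eq:zero} and \eqref{eq:small}, $x_i=1$ and $q_i=0$ on $C$. For $i\notin C$, the third condition in \eqref{eq:kkt} gives $q_i>0$ and then $\mu_i=1$. This is \eqref{eq:pt}, and substitution gives $F=\vartheta(n-|C|)$. If $C\cup\{v\}$ were an $s$-plex for some $v\notin C$, moving a small mass $t$ from $q_v$ to $p_v$ would keep $\Pi=0$ and lower $F$ by $\eta t^2$. Hence $C$ is maximal.

\medskip\noindent\fbox{Sufficiency} Let $C$ be a maximal $s$-plex. Completing squares gives the identity
\begin{equation}\label{eq:id}
\begin{split}
F-\vartheta(n-|C|)={}&\sum_{i\in C}\big[\Lambda(z_i+q_i-1)^2+2p_i+2q_i+2Mx_iq_i\big]\\
&+\sum_{i\notin C}\big[\Lambda(z_i+q_i-1+1/\Lambda)^2+2x_i(Mq_i-1)\big]\\
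&+2\eta(e^\top p)^2-3\eta\|p\|_2^2+K\Pi .
\end{split}
\end{equation}
We work in a small neighborhood of \eqref{eq:pt} in the orthant, and claim that
\begin{equation}\label{eq:pv}
p_v^2\le2\Pi+2s\sum_{i\in C}(1-z_i)^2\qquad(v\notin C).
\end{equation}
If $d_C(v)\ge s$, then $a_v\ge z_v$, so $\Pi\ge2a_vz_v-z_v^2\ge p_v^2$. Otherwise there is a saturated $j\in C\cap\bar N(v)$. Then $a_j<z_j$, so $\Pi\ge(a_j)_+^2$, and
\[
p_v\le(a_j)_++\sum_{i\in C\cap\bar N(j)}|1-z_i| .
\]
The sum has $s-1$ terms, and \eqref{eq:pv} follows from Cauchy--Schwarz. Summing over $v$ and using $\eta n=\half$, we obtain
\[
3\eta\sum_{v\notin C}p_v^2\le3\Pi+6s\sum_{i\in C}\big[(z_i+q_i-1)^2+q_i^2\big].
\]
In the neighborhood we may assume $3\eta p_i^2\le p_i$ and $6sq_i^2\le q_i$ for $i\in C$, and $Mq_i\ge2$ for $i\notin C$. The right side of \eqref{eq:id} is then at least
\[
\sum_{i\in C}\big[(\Lambda-6s)(z_i+q_i-1)^2+p_i+q_i\big]+\sum_{i\notin C}\big[\Lambda(z_i+q_i-1+1/\Lambda)^2+2x_i\big]+(K-3)\Pi .
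\]
All these terms are nonnegative. If they all vanish, then \eqref{eq:pv} gives $p=0$, and the point is \eqref{eq:pt}. Hence \eqref{eq:pt} is a strict local minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stqp}]
We use the following fact twice. Let $\Gamma$ be a function on $X\times Y$. Let $\beta:X\to Y$ be continuous, with $\beta(u)$ both a global minimizer and the only local minimizer of $\Gamma(u,\cdot)$ for every $u$. Then $(u,v)$ is a (strict) local minimizer of $\Gamma$ if and only if $v=\beta(u)$ and $u$ is a (strict) local minimizer of $\Gamma(\cdot,\beta(\cdot))$. The forward direction follows from the continuity of $\beta$. The reverse direction follows from $\Gamma(u',v')\ge\Gamma(u',\beta(u'))$, which is strict unless $v'=\beta(u')$.

First, for fixed $(x,p,q)\ge0$, the function $\mathcal E$ is strictly convex in $(f,g,f_0)$. All its terms are minimized simultaneously on the orthant by
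\[
g_v=(-a_v)_+,\qquad f_v=(a_v-z_v)_+,\qquad f_0=Ks+n\,e^\top z-e^\top f .
\]
Here $f_0>0$ because $f_v\le e^\top z$. The minimum value is $F(x,p,q)$. By Lemma~\ref{lem:F}, the local minimizers of $\mathcal E$ on $\R_+^{5n+1}$ are strict, correspond bijectively to the maximal $s$-plexes $C=\supp x$, and have value $\vartheta(n-|C|)$.

Second, we pass from the orthant to the simplex by a standard rescaling (cf.\ \cite{B98}). On the orthant,
\[
\mathcal E\ge F\ge\sum_i\big[\Lambda(p_i-1)_+^2-3\eta p_i^2\big],
\]
so $\mathcal E$ is bounded below. Since $c>0$, this forces $w^\top Hw>0$ for all nonzero $w\ge0$. Also, the origin is not a local minimizer. The map $(\zeta,t)\mapsto w=t\Diag(c)^{-1}\zeta$ is a homeomorphism from $\Delta_{5n+1}\times(0,\infty)$ onto $\R_+^{5n+1}\setminus\{0\}$, with $\supp w=\supp\zeta$. In these coordinates,
\[
\mathcal E=t^2\chi(\zeta)-2t+c_0,\qquad\chi(\zeta):=\zeta^\top\Diag(c)^{-1}H\Diag(c)^{-1}\zeta>0 .
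\]
The unique minimizer in $t$ is $1/\chi(\zeta)$, with value $c_0-1/\chi(\zeta)$. So the (strict) local minimizers of $\mathcal E$ correspond bijectively to the (strict) local minimizers of $\chi$ on the simplex. These are the (strict) local maximizers of $\zeta^\top A_{G,s}\zeta=1-\vartheta\chi(\zeta)$. Finally, $c_0-1/\chi(\zeta)=\vartheta(n-|C|)$ gives $\vartheta\chi(\zeta)=1/(N_0+|C|)$.
\end{proof}

A counting argument shows that little room is left in Theorem~\ref{thm:stqp}.

\begin{proposition}\label{prop:opt}
Let $2s$ divide $n$. There is a graph on $n$ vertices with the following property. If a polynomial of degree at most two on $\Delta_N$ has as many strict local maximizers as the graph has maximal $s$-plexes, then its degree is two and $N>n/2$.
\end{proposition}
\begin{proof}
Take the complete multipartite graph with parts of size $2s$. Its maximal $s$-plexes choose $s$ vertices from each part, so there are $\binom{2s}s^{n/(2s)}\ge2^{n/2}$ of them. An affine function has at most one strict local maximizer on $\Delta_N$. A quadratic has at most one in the relative interior of each face, since it would be constant on the segment joining two of them. There are $2^N-1$ nonempty faces.
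\end{proof}

\section{Conclusion}\label{sec:concl}
The bijection between local maximizers and maximal cliques extends to $s$-plexes with no growth of the degree in $s$. On the feasible set of \cite{SBBB,BBR}, a separate missing-edge regularizer cannot achieve it, while a coupled one of degree five does. With different variables, a standard quadratic program of linear dimension suffices.

These results concern the location of local optima, and we make no claim about numerical performance. The constants are not optimized, and the admissible $\varepsilon$ in Section~\ref{sec:poly} is very small. In both formulations a non-maximal $s$-plex can still give a first-order stationary point. A first-order method would therefore need the explicit second-order steps that appear in the proofs of Theorem~\ref{thm:main} and Lemma~\ref{lem:F}. We do not know whether degree three or four is possible on $\Delta_n\times P'_s(G)$ for all $s$.

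\begin{thebibliography}{99}
\bibitem{BBR} E.~Bellesso, I.~M. Bomze, and F.~Rinaldi, \emph{Breaking the odd cycle: regularization and first-order optimization for the maximum $s$-plex problem}, arXiv:2610.10205, 2026.
\bibitem{B97} I.~M. Bomze, \emph{Evolution towards the maximum clique}, J. Global Optim., 10 (1997), pp.~143--164.
\bibitem{B98} I.~M. Bomze, \emph{On standard quadratic optimization problems}, J. Global Optim., 13 (1998), pp.~369--387.
\bibitem{BRZ} I.~M. Bomze, F.~Rinaldi, and D.~Zeffiro, \emph{Fast cluster detection in networks by first-order optimization}, arXiv:2103.15907, 2021.
\bibitem{QUBO} \emph{Gate-based and annealing-based quantum algorithms for the maximum $k$-plex problem}, arXiv:2509.19214, 2025.
\bibitem{HR} J.~T. Hungerford and F.~Rinaldi, \emph{A general regularized continuous formulation for the maximum clique problem}, Math. Oper. Res., 44 (2019), pp.~1161--1173.
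\bibitem{MEW} M.-A. Miri, B.~Emami, and P.~Wang, \emph{Standard quadratic formulations of many NP problems: a simplex-based compilation framework for combinatorial optimization}, arXiv:2610.01911, 2026.
\bibitem{MS} T.~S. Motzkin and E.~G. Straus, \emph{Maxima for graphs and a new proof of a theorem of Tur\'an}, Canad. J. Math., 17 (1965), pp.~533--540.
\bibitem{RP} S.~Rota Bul\`o and M.~Pelillo, \emph{A generalization of the Motzkin--Straus theorem to hypergraphs}, Optim. Lett., 3 (2009), pp.~287--295.
\bibitem{SF} S.~B. Seidman and B.~L. Foster, \emph{A graph-theoretic generalization of the clique concept}, J. Math. Sociol., 6 (1978), pp.~139--154.
\bibitem{SBBB} V.~Stozhkov, A.~Buchanan, S.~Butenko, and V.~Boginski, \emph{Continuous cubic formulations for cluster detection problems in networks}, Math. Program., 196 (2022), pp.~279--307.
\end{thebibliography}

\end{document}
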